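# Exact Limits of Deterministic Online Robustness Control with Many Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small risk certificates can be when the frequency of robustness violations must stay below $\alpha$ on every data sequence. We consider deterministic algorithms, long horizons, and the portfolio problem with $n$ assets and losses in $[0,1]$. Suppose the algorithm is promised that some fixed portfolio has an empirical loss distribution no worse than a given law $Q$. We prove that, as $n\to\infty$, the minimax average certificate is exactly
$$\inf_{0<p\le\alpha}(1-\alpha+p)\,\mathrm{CVaR}_p(Q).$$
Controlling a quantile therefore costs nearly the whole tail mean. We also compare with the best fixed portfolio and certificate at a violation level $\beta\le\alpha$. The minimax regret is $\min\{1-\alpha,\beta/\alpha\}$, up to an additive $1/n$. For fixed $\alpha$ and sufficiently large $k=\alpha/\beta$, it is $k^{-\Theta(1+k/n)}$, uniformly in $n$. The upper bounds are attained by polynomial-time algorithms.

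## 1 Introduction

A portfolio manager who reports a bound on tomorrow's loss is judged on how often the bound fails and on how much capital it ties up. The first criterion can always be met by reporting large bounds. The question is how much a distribution-free guarantee on the first must cost in the second.

In conditional robust optimization (CRO) (Chenreddy et al., 2022), a prediction set $\mathcal U$ and a loss $\phi$ determine a decision and a certificate,
$$z=\arg\min_{z'\in\mathcal Z}\max_{y\in\mathcal U}\phi(y,z'),\qquad r=\max_{y\in\mathcal U}\phi(y,z).$$
Anonymous (2026) poses the online problem of minimizing $\sum_t r_t$ while the violations $\phi(Y_t,z_t)>r_t$ occur with frequency at most $\alpha$. Their algorithm, Online Conformal Robustness Control (OCRC), is deterministic and controls a smoothed violation frequency on arbitrary data. They take the best feasible fixed decision in hindsight as the benchmark. Their efficiency results need a convex Lagrangian or stationary data, and they note that efficiency cannot be guaranteed in general.

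This paper determines what can be guaranteed on arbitrary data, for the portfolio loss used in their simulations. The hindsight benchmark is then a value-at-risk (VaR), which ignores the size of the worst losses. We show that a deterministic algorithm cannot ignore them. To defeat a certificate $r$, an adversary only needs the average asset loss to exceed $r$. With many assets, it can spread this damage so that a portfolio chosen afterwards absorbs it in its tail, where VaR does not register it.

Our contributions concern deterministic algorithms, losses in $[0,1]$, and the limit of long horizons.

1. For every loss law $Q$, we find the exact minimax average certificate as the number of assets grows (Theorem 2). It lies between $(1-\alpha)\mathrm{CVaR}_\alpha(Q)$ and $\mathrm{CVaR}_\alpha(Q)$, where CVaR is the conditional value-at-risk. The lower bound holds even if the algorithm knows $Q$.
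2. We determine, within $1/n$, the minimax regret against a benchmark with violation level $\beta\le\alpha$ (Theorem 3). At the original benchmark $\beta=\alpha$, no algorithm improves by more than $1/n$ on one that ignores the data.
3. We find the dependence on dimension for large $k=\alpha/\beta$, up to absolute constants in the exponent (Theorem 4). The regret is polynomial in $1/k$ while $k=O(n)$, and decays like $k^{-\Theta(k/n)}$ beyond that point.

## 2 Related Works

**Online learning with constraints.** Mannor et al. (2009) show that the best fixed action satisfying an average constraint is generally unattainable, and they attain a convexified benchmark instead. Sarkar et al. (2025) obtain sublinear regret by inflating the budget logarithmically, for convex or approximately convex constraints. Closest to our problem, Yeh et al. (2026) prove that sublinear regret is impossible in online conformal risk control when the comparator has the learner's risk level. They achieve it for scalar monotone safety losses against comparators with $o(T)$ violations. We treat comparators with $\beta T$ violations and multivariate decisions, and obtain the value of the game.

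**Efficiency of online conformal prediction.** Adaptive conformal inference (Gibbs & Candès, 2021) and quantile tracking (Angelopoulos et al., 2023) control miscoverage on arbitrary sequences. Srinivas (2026) proves nearly tight tradeoffs between miscoverage and multiplicative approximation of interval length on the line. The lower bound in our Theorem 4 follows that work in using phases of increasing scale. The line has no counterpart of the diversification behind Theorems 2 and 3.

**CVaR as a surrogate.** We use the variational formula of Rockafellar & Uryasev (2000). Nemirovski & Shapiro (2006) identify CVaR as the tightest member of a family of convex approximations to a chance constraint. Chen et al. (2026) control CVaR online, treating it as the constraint. In our problem only a frequency is constrained, and CVaR arises as the unavoidable cost, with no convexity imposed on the algorithm.

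**Deterministic learners and outliers.** Attacking the coordinates that a deterministic learner trusts most is a classical device; see Hanneke et al. (2021) for related obstacles to proper learning. Our Algorithm 2 combines three known ideas: filtering rounds in online optimization (van Erven et al., 2021), selecting points by online leverage (Woodruff & Yasuda, 2022), and keeping one more summary than there are outliers (Agarwal et al., 2008).

## 3 Online Robustness Control for Portfolios

### 3.1 Problem Setup

Let $\mathcal Y=[0,1]^n$, let $\mathcal Z=\Delta_n$ be the probability simplex, and let $\phi(y,z)=\langle y,z\rangle$. An *algorithm* knows the horizon $T$ and chooses $(z_t,r_t)\in\Delta_n\times[0,1]$ as a deterministic function of $y_1,\dots,y_{t-1}$. It then observes $y_t$. This includes every deterministic CRO rule whose prediction sets lie in $\mathcal Y$. For $\alpha\in(0,1)$, the algorithm is *$\alpha$-robust* if
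$$\sup_{y_1,\dots,y_T}\ \sum_{t=1}^T\mathbf 1\{\langle y_t,z_t\rangle>r_t\}\le\alpha T+o(T).$$
Its cost is $\bar r_T=T^{-1}\sum_t r_t$.

For a law $Q$ on $[0,1]$, a variable $\xi\sim Q$, and $0<p<1$, define
$$\mathrm{VaR}_p(Q)=\min\{r\in[0,1]:\mathbb P(\xi>r)\le p\},\qquad \mathrm{CVaR}_p(Q)=\min_{u\in[0,1]}\Big\{u+\frac{\mathbb E(\xi-u)_+}{p}\Big\}.$$
Let $Q_z$ be the empirical law of $\langle y_1,z\rangle,\dots,\langle y_T,z\rangle$. The hindsight optimum at level $\beta$ and the minimax regret are
$$r^*_\beta=\min_{z\in\Delta_n}\mathrm{VaR}_\beta(Q_z),\qquad R_n(\alpha,\beta)=\inf\ \limsup_{T\to\infty}\ \sup_{y_1,\dots,y_T}\,(\bar r_T-r^*_\beta),$$
where the infimum is over $\alpha$-robust algorithms.

Call a sequence *$Q$-admissible* if some $z\in\Delta_n$ satisfies $Q_z((u,1])\le Q((u,1])$ for all $u\in[0,1]$. The minimax certificate under this promise is
$$C_n(\alpha,Q)=\inf\ \limsup_{T\to\infty}\ \sup_{Q\text{-admissible sequences}}\bar r_T,$$
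with the same infimum. The algorithm may depend on $Q$, but must be robust on all sequences.

Both $R_n$ and $C_n$ are nondecreasing in $n$. Indeed, an algorithm for $n+1$ assets can be run on $n$ assets by duplicating one of them and merging the two weights.

**Remark 1.** *This model is an instance of the problem of Anonymous (2026) with a constant covariate. Take $z\in\Delta_n$, $0<r<1$ and a small $\eta>0$. The ball of radius $\eta$ centered at $r\mathbf 1-\eta z/\|z\|_2$ lies in $\mathcal Y$. Its worst-case loss at $z'$ is*
$$r+\eta\big(\|z'\|_2-\langle z,z'\rangle/\|z\|_2\big),$$
*so its CRO solution is exactly $(z,r)$. The singleton $\{\mathbf 1\}$ gives $r=1$. Hence $r^*_\alpha$ is the infimal certificate in their hindsight problem over such sets, with the hard violation indicator.*

*Our lower bounds also apply to OCRC itself when its sets lie in $\mathcal Y$. Their Theorem 2 bounds the smoothed violation count $\sum_tH(V_t/\sigma)$ by $\alpha T+O(1+1/\gamma)$, where $V_t$ is the loss minus the certificate. Add $\sqrt\sigma$ to each certificate and clip at $1$. Every remaining violation contributes at least $H(\sigma^{-1/2})$, which tends to $1$. The result is therefore $\alpha$-robust when $\sigma\to0$ and $\gamma T\to\infty$, and its cost has grown by at most $\sqrt\sigma$.*

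### 3.2 Using the threshold as the certificate

Our first algorithm uses a quantile-tracking threshold as the entire certificate. It updates the portfolio only when that threshold is exceeded. It reserves a share $\alpha-p$ of the rounds for the certificate $0$.

> **Algorithm 1: Threshold tracking with updates on violations**
>
> **Input:** Levels $0<p\le\alpha$, horizon $T$.
>
> 1. Set $T_0=\lceil(1-\alpha+p)T\rceil$, $a=p/(1-\alpha+p)$, $\gamma=T^{-1/2}$, $q_1=0$ and $z_1=\mathbf 1/n$.
> 2. For $t\le T_0$, deploy $z_t$ and $r_t=\Pi_{[0,1]}(q_t)$. Observe $y_t$, and set
> $$v_t=\mathbf 1\{\langle y_t,z_t\rangle>q_t\},\qquad q_{t+1}=q_t+\gamma(v_t-a),\qquad z_{t+1,i}\propto z_{t,i}\,e^{-\gamma v_ty_{t,i}}.$$
> 3. For $t>T_0$, deploy $z_1$ and $r_t=0$.

**Theorem 1.** *On every sequence, Algorithm 1 has at most $\alpha T+\sqrt T+2$ violations, and*
$$\bar r_T\le(1-\alpha+p)\min_{z\in\Delta_n}\mathrm{CVaR}_p(Q_z)+\frac{\ln n+5}{p\sqrt T}.$$

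Theorem 1 uses standard tools. Its role is to supply the bound that Theorem 2 shows to be unimprovable.

### 3.3 Adding an outlier filter

With few assets, the algorithm can afford to discard the rounds on which the hindsight portfolio might suffer a large loss, although it does not know that portfolio. The following filter does so, with $k=\alpha/\beta$.

> **Algorithm 2: Filtered threshold tracking**
>
> **Input:** Levels $\beta\le\alpha$, horizon $T$.
>
> 1. Set $\varepsilon=k^{1/2-k/(16n)}$. Create $\lfloor\beta T\rfloor+1$ matrices $A_b=\varepsilon^2I_n$.
> 2. Run Algorithm 1 with robustness level $3\alpha/4$ and $p=\alpha/2$, and deploy its outputs.
> 3. After observing $y_t$, check whether $y_t^\top A_b^{-1}y_t>\sqrt k$ for some $b$. If so, add $y_ty_t^\top$ to the first such matrix and pass the outcome $0$ to Algorithm 1. Otherwise, pass $y_t$.

Both algorithms use a number of arithmetic operations polynomial in $n$ and $T$.

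## 4 Theoretical Results

We start with the exact price of robustness. Define
$$W_\alpha(Q)=\inf_{0<p\le\alpha}(1-\alpha+p)\,\mathrm{CVaR}_p(Q).$$
Since $\mathrm{CVaR}_p$ is nonincreasing in $p$,
$$(1-\alpha)\,\mathrm{CVaR}_\alpha(Q)\le W_\alpha(Q)\le\mathrm{CVaR}_\alpha(Q).\tag{1}$$

**Theorem 2.** *Let $\alpha\in(0,1)$ and let $Q$ be any law on $[0,1]$. Then $C_n(\alpha,Q)\le W_\alpha(Q)$ for every $n$. If $N$ is a positive integer and $n\ge2^{N^2}$, then $C_n(\alpha,Q)\ge W_\alpha(Q)-2/N$. In particular,*
$$\lim_{n\to\infty}C_n(\alpha,Q)=W_\alpha(Q).$$

The lower bound holds separately for each $Q$, so with many assets no shape of tail escapes it. The optimal $p$ depends on $Q$. By (1), the single choice $p=\alpha$ is within a factor $1/(1-\alpha)$ of the limit for all $Q$ at once.

**Remark 2.** *Determinism is essential. A randomized algorithm that knows $Q$ can certify $\min\{1,\mathrm{VaR}_\alpha(Q)+\delta\}$ and sample its portfolio from an $\ell_1$ $\delta$-net of $\Delta_n$, using exponential weights on the violation indicators. It switches to the certificate $1$ if its violation count reaches $\alpha T+T^{2/3}$, so it is always robust. On a $Q$-admissible sequence fixed in advance, some net point has at most $\alpha T$ violations. The probability of switching therefore tends to zero, for every fixed $n$ and $\delta$.*

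Next we turn to regret. Here far fewer assets suffice for the lower bound.

**Theorem 3.** *For all $n\ge1$ and $0<\beta\le\alpha<1$,*
$$\min\{1-\alpha,\ \beta/\alpha\}-\frac1n\ \le\ R_n(\alpha,\beta)\ \le\ \min\{1-\alpha,\ \beta/\alpha\}.$$
*The lower bound is attained on sequences with $y_t\in\{0,1\}^n$ on which a single asset has nonzero loss in at most $\beta T$ rounds.*

**Remark 3.** *The value $1-\alpha$ is achieved by certifying $1$ for $\lceil(1-\alpha)T\rceil$ rounds and $0$ afterwards. This rule is within $1/n$ of minimax whenever $\beta\ge\alpha(1-\alpha)$. Thus, once $n>1/(1-\alpha)$, no deterministic refinement of OCRC can combine robustness on arbitrary data with sublinear regret against its hindsight benchmark. This is consistent with the saddle regret bound of Anonymous (2026), which concerns a smoothed Lagrangian that is assumed convex.*

The lower bound in Theorem 3 is vacuous when $n\le\alpha/\beta$. Our last theorem covers every dimension.

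**Theorem 4.** *Let $k=\alpha/\beta\ge\max\{(4/\alpha)^4,\ 8/(1-\alpha)\}$. For every $n\ge1$,*
$$k^{-4\max\{1,\,k/n\}}\ \le\ R_n(\alpha,\beta)\ \le\ k^{-\max\{1,\,k/(16n)\}}.$$

The upper bound is attained by Algorithm 1 when $k\le16n$, and by Algorithm 2 otherwise. We have not optimized the constants or the threshold on $k$.

## 5 Examples

We evaluate the formulas at $\alpha=0.1$. All entries are exact calculations.

| Promised law $Q$ | $\mathrm{VaR}_\alpha$ | $\mathrm{CVaR}_\alpha$ | $W_\alpha$ | Optimal $p$ |
|---|---|---|---|---|
| Bernoulli$(0.05)$ | $0$ | $0.5$ | $0.5$ | $0.1$ |
| Bernoulli$(0.1)$ | $0$ | $1$ | $0.9$ | $p\downarrow0$ |
| $0.999\,\delta_{1/2}+0.001\,\delta_1$ | $0.5$ | $0.505$ | $0.4805$ | $0.03$ |

**Result 1.** In the first row, a fixed portfolio can certify zero loss using half of the allowed violations. With many assets, a deterministic robust algorithm must still certify half of the loss range on average. The last row shows that the optimal $p$ can be interior. There the value is below VaR, because an online algorithm may spend spare violations on zero certificates.

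**Result 2.** The simulations of Anonymous (2026) use two assets and $\alpha=0.1$. For bounded losses, Theorem 3 gives $R_2(0.1,0.1)\ge0.4$. With 100 assets, $R_{100}(0.1,0.1)\in[0.89,0.9]$. Allowing the benchmark ten times fewer violations gives $R_{100}(0.1,0.01)\in[0.09,0.1]$.

## 6 Conclusion

For deterministic algorithms with many assets, robustness on arbitrary data has an exact price, and that price is within a factor $1-\alpha$ of CVaR. Against a stricter VaR benchmark, the regret falls faster than polynomially in $\alpha/\beta$ only when this ratio is much larger than the number of assets.

Several questions remain. We do not know whether a number of assets polynomial in $N$ suffices in Theorem 2, or the exact value of $C_n(\alpha,Q)$ for general finite $n$. Our upper bounds compare with fixed portfolios and do not cover policies that use covariates. We have also not determined the minimax regret of randomized algorithms.

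## 7 AI Use Statement

This paper, including its proofs, was written by an AI model. No computer experiments or formal verification were performed.

## A Proofs

The lower bounds describe adversaries that react to $(z_t,r_t)$. Since the algorithm is deterministic, each such adversary produces one fixed sequence.

### A.1 Proof of Theorem 1

Sums in this proof run over $t\le T_0$ unless indicated otherwise.

If $q_t<0$ then $v_t=1$, and if $q_t\ge1$ then $v_t=0$. Each step has size at most $\gamma\le1$, so $q_t\in[-\gamma,1+\gamma]$ by induction. Summing the update gives
$$\sum_t v_t=aT_0+q_{T_0+1}/\gamma\le pT+\sqrt T+2.\tag{2}$$
A violation at time $t\le T_0$ implies $r_t<1$, hence $q_t\le r_t$ and $v_t=1$. There are at most $(\alpha-p)T$ later rounds. This proves the bound on violations.

For the cost, sum the identity $q_{t+1}^2-q_t^2=2\gamma q_t(v_t-a)+\gamma^2(v_t-a)^2$ and use $q_1=0$. This gives
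$$a\sum_tq_t\le\sum_tv_tq_t+\frac{\sqrt T}2\le\sum_tv_t\langle y_t,z_t\rangle+\frac{\sqrt T}2.$$
On at most $T$ loss vectors in $[0,1]^n$, exponential weights has regret at most $(\ln n)/\gamma+\gamma T/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply this to the vectors $v_ty_t$. For any $z\in\Delta_n$ and $u\in[0,1]$,
$$\sum_tv_t\langle y_t,z_t\rangle\le u\sum_tv_t+\sum_{t=1}^T(\langle y_t,z\rangle-u)_++\Big(\ln n+\frac18\Big)\sqrt T.$$
Use (2) and minimize over $u$ to obtain
$$a\sum_tq_t\le pT\,\mathrm{CVaR}_p(Q_z)+(\ln n+4)\sqrt T.$$
Finally, $r_t\le q_t+\gamma$ for $t\le T_0$, while $p/a=1-\alpha+p$ and $a\ge p$. Dividing by $aT$ completes the proof. ∎

### A.2 An attack schedule

Theorems 2 and 3 share the following lemma. Its adversary attacks a certificate with a frequency that decreases linearly in the certificate.

**Lemma 1.** *Fix an $\alpha$-robust algorithm, $\alpha'\in(\alpha,1)$, and a law $Q$ with $w:=W_{\alpha'}(Q)>0$. Let $s:[0,1]\to(0,\infty)$ have finite range and satisfy $s(r)\le r+\delta$. Suppose that, for every $(z,r)$ with $s(r)<1$, we are given an outcome $y(z,r)$ with $\langle y(z,r),z\rangle>r$.*

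*For all large $T$, there are a sequence and a set $\mathcal A$ of rounds with the following properties. On $\mathcal A$ we have $s(r_t)<1$ and $y_t=y(z_t,r_t)$. Off $\mathcal A$ we have $y_t=0$. Moreover,*

*(a) $\bar r_T\ge w-\delta$;*

*(b) $\displaystyle\frac1T\sum_{t\in\mathcal A}(s(r_t)-u)_+\le\mathbb E_{\xi\sim Q}(\xi-u)_+$ for all $u\ge0$.*

*Proof.* Put $c=w/(1-\alpha')$. Since $\mathrm{CVaR}_p\le1$, letting $p\downarrow0$ shows that $c\le1$. Write
$$s_t=s(r_t),\qquad h_t=\min\{1,s_t/c\}.$$
Call round $t$ *active* if
$$\sum_{i\le t}h_i\le(1-\alpha')T\qquad\text{and}\qquad\sum_{i\le t}(1-h_i)\le\alpha'T.\tag{3}$$
This is decided before $y_t$ is chosen, and the active rounds form an initial segment $\{1,\dots,\tau\}$.

Suppose $t$ is the $j$-th active round with its particular value of $s_t$. Put $t$ in $\mathcal A$ exactly when
$$\lfloor j(1-h_t)\rfloor>\lfloor(j-1)(1-h_t)\rfloor.$$
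This requires $h_t<1$, so $s_t=ch_t<1$. For each value of $s$, the number of attacks is the sum of $1-h_t$ over the active rounds with that value, rounded down.

*Proof of (a).* Every attack is a violation, and $s$ has finite range. Hence, for large $T$,
$$\sum_{t\le\tau}(1-h_t)\le|\mathcal A|+O(1)\le\alpha T+o(T)<\alpha'T-1.$$
If $\tau=T$, this would give $\sum_{t\le T}h_t>(1-\alpha')T$, contrary to (3). So $\tau<T$, and round $\tau+1$ must fail the first inequality in (3). Therefore
$$\sum_{t=1}^T(r_t+\delta)\ge c\sum_{t\le\tau+1}h_t>c(1-\alpha')T=wT.$$

*Proof of (b).* Let $I=\{t\le\tau:h_t<1,\ ch_t>u\}$. If $I$ is empty, the left side of (b) is zero. Otherwise $u<1$, and by (3),
$$m:=\frac1T\sum_{t\in I}h_t\le1-\alpha',\qquad p:=\frac1T\sum_{t\in I}(1-h_t)\in(0,\alpha'].$$
We have $|I|=(m+p)T$. Concavity of $h\mapsto h(1-h)$ gives
$$\frac1T\sum_{t\in I}h_t(1-h_t)\le\frac{mp}{m+p}\le\frac{(1-\alpha')p}{1-\alpha'+p}.$$
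Because attack counts are rounded down, it follows that
$$\frac1T\sum_{t\in\mathcal A}(s_t-u)_+\le\frac1T\sum_{t\in I}(1-h_t)(ch_t-u)\le p\Big(\frac{w}{1-\alpha'+p}-u\Big).$$
By the definition of $w$, the right side is at most $p(\mathrm{CVaR}_p(Q)-u)$. By the definition of CVaR, this is at most $\mathbb E(\xi-u)_+$. ∎

We will let $\alpha'\downarrow\alpha$, using
$$W_{\alpha'}(Q)\ge\frac{\alpha}{\alpha'}W_\alpha(Q)-(\alpha'-\alpha).\tag{4}$$
To verify (4), consider each $p$ in the infimum defining $W_{\alpha'}$. For $p\le\alpha$, the term is at least $W_\alpha(Q)-(\alpha'-\alpha)$. For $\alpha<p\le\alpha'$, note that $p\,\mathrm{CVaR}_p$ is nondecreasing in $p$. The term is then at least $(1-\alpha'+\alpha)(\alpha/\alpha')\mathrm{CVaR}_\alpha(Q)$, which suffices by (1).

### A.3 Proof of Theorem 2

On a $Q$-admissible sequence, some $z$ has $\mathrm{CVaR}_p(Q_z)\le\mathrm{CVaR}_p(Q)$. The upper bound follows from Theorem 1 by taking the infimum over $p$.

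For the lower bound we use the following coupling theorem.

**Lemma 2** (Strassen, 1965; Shaked & Shanthikumar, 2007, Theorem 4.A.5)**.** *Let $\mu$ and $Q$ be laws on $[0,1]$ with $\int(x-u)_+\,d\mu\le\int(x-u)_+\,dQ$ for all real $u$. Then there is a pair $(S,\xi)$ with marginals $\mu$ and $Q$ such that $\mathbb E[\xi\mid S]\ge S$ almost surely.*

**The assets.** Index the assets by tuples $E=(E_1,\dots,E_N)$, where $E_\ell\subseteq\{1,\dots,N\}$ and $|E_\ell|=\ell$. There are at most $2^{N^2}$ tuples. By monotonicity in $n$, it suffices to treat this collection. For $\ell,i\in\{1,\dots,N\}$, define the outcome
$$y^{\ell,i}_E=\mathbf 1\{i\in E_\ell\}.$$
These outcomes have two properties.

1. Every portfolio $z$ satisfies $\sum_i\langle y^{\ell,i},z\rangle=\ell$. Hence some $i$ has $\langle y^{\ell,i},z\rangle\ge\ell/N$.
2. Given any vectors $\omega_\ell\in[0,1]^N$ with $\sum_i\omega_{\ell,i}=\ell$, there is one portfolio $z^*$ with $\langle y^{\ell,i},z^*\rangle=\omega_{\ell,i}$ for all $\ell$ and $i$.

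For the second property, note that the vertices of $\{\omega\in[0,1]^N:\sum_i\omega_i=\ell\}$ are the indicators of $\ell$-element sets. Write each $\omega_\ell$ as the mean of a distribution on such sets, and let $z^*$ be the product of these distributions.

**The sequence.** Fix an $\alpha$-robust algorithm and $\alpha'\in(\alpha,1)$. We will show that, for large $T$, some $Q$-admissible sequence has $\bar r_T\ge W_{\alpha'}(Q)-2/N$. We may assume $W_{\alpha'}(Q)>0$. Set
$$\ell(r)=\lfloor Nr\rfloor+1,\qquad s(r)=\frac{\ell(r)+1}{N}\le r+\frac2N.$$
When $s(r)<1$, let $y(z,r)=y^{\ell(r),i}$, with $i$ given by property 1. Its loss is at least $\ell(r)/N>r$. Lemma 1 yields a sequence with the required cost. It remains to prove that this sequence is $Q$-admissible.

**The hindsight portfolio.** Let $m_{\ell,i}$ count the attacks using $y^{\ell,i}$, and put $m_\ell=\sum_im_{\ell,i}$. Let $\mu$ be the empirical law of $s(r_t)\mathbf 1\{t\in\mathcal A\}$ over $t\le T$. Lemma 1(b) is the hypothesis of Lemma 2 for $u\ge0$, and the case $u<0$ follows from $u=0$.

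Take the resulting pair $(S,\xi)$. For each $\ell$ with $m_\ell>0$, define
$$F_\ell(u)=\mathbb P\big(\xi>u\mid S=(\ell+1)/N\big).$$
The conditioning event has probability $m_\ell/T$. Thus
$$\int_0^1F_\ell(u)\,du\ge\frac{\ell+1}N,\qquad\sum_{\ell:\,m_\ell>0} m_\ell F_\ell(u)\le T\,Q((u,1]).\tag{5}$$

Fix such an $\ell$. For $j=1,\dots,N$, let $b_j$ be the length of $\{u\in[0,1]:F_\ell(u)\ge j/N\}$. Then
$$\sum_jb_j=\int_0^1\lfloor NF_\ell(u)\rfloor\,du\ge\ell.$$
Since $F_\ell$ is nonincreasing, $b_j>u$ implies $F_\ell(u)\ge j/N$. So at most $NF_\ell(u)$ of the numbers $b_j$ exceed $u$. Scale them down to have sum exactly $\ell$, which preserves this bound.

Arrange the scaled numbers into a vector $\omega_\ell$, giving larger entries to indices $i$ with smaller counts $m_{\ell,i}$. The indices with $\omega_{\ell,i}>u$ are then the least used ones, and they form a fraction at most $F_\ell(u)$ of all indices. Consequently,
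$$\sum_im_{\ell,i}\,\mathbf 1\{\omega_{\ell,i}>u\}\le m_\ell F_\ell(u)\qquad\text{for all }u\in[0,1].\tag{6}$$
When $m_\ell=0$, take $\omega_\ell=(\ell/N)\mathbf 1$.

Let $z^*$ be the portfolio from property 2. Its loss is zero off $\mathcal A$. Summing (6) over $\ell$ and using (5) gives $Q_{z^*}((u,1])\le Q((u,1])$ for all $u\in[0,1]$. The sequence is therefore $Q$-admissible, and $C_n(\alpha,Q)\ge W_{\alpha'}(Q)-2/N$. Let $\alpha'\downarrow\alpha$ and apply (4). ∎

### A.4 Proof of Theorem 3

Let $z^*$ attain $r^*_\beta$. Taking $u=r^*_\beta$ in the definition of CVaR gives
$$\mathrm{CVaR}_\alpha(Q_{z^*})\le r^*_\beta+\beta/\alpha.$$
Theorem 1 with $p=\alpha$ therefore yields $R_n\le\beta/\alpha$. The rule in Remark 3 yields $R_n\le1-\alpha$.

For the lower bound, let $Q$ be Bernoulli$(\beta)$, so that $\mathrm{CVaR}_p(Q)=\min\{1,\beta/p\}$. Fix $\alpha'\in(\alpha,1)$. The function $(1-\alpha'+p)\min\{1,\beta/p\}$ increases on $(0,\beta]$ and decreases on $[\beta,\alpha']$. Hence
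$$W_{\alpha'}(Q)=\min\{1-\alpha',\ \beta/\alpha'\}.$$

Put $s(r)=(\lfloor nr\rfloor+1)/n\le r+1/n$. When $s(r)<1$, let $y(z,r)$ be the indicator of the $ns(r)$ assets with the largest weights in $z$. Its loss is at least $s(r)>r$. Lemma 1(a) gives a sequence with $\bar r_T\ge W_{\alpha'}(Q)-1/n$. Lemma 1(b), at $u=0$, gives
$$\frac1n\sum_{i=1}^n\sum_{t=1}^Ty_{t,i}=\sum_{t\in\mathcal A}s(r_t)\le\beta T.$$
So some asset has nonzero loss in at most $\beta T$ rounds, and $r^*_\beta=0$. Let $\alpha'\downarrow\alpha$. ∎

### A.5 Proof of Theorem 4

**Upper bound.** If $k\le16n$, the claim is $R_n\le1/k$, which follows from Theorem 3. Assume $k>16n$ and run Algorithm 2. Note that $\varepsilon<1$ and $k\ge256$. Call a round *discarded* if it updates a matrix.

We first show that each matrix receives at most $k/4$ updates. By the matrix determinant lemma, an update multiplies $\det A_b$ by $1+y_t^\top A_b^{-1}y_t>\sqrt k$. After $j$ updates the trace is at most $n(\varepsilon^2+j)$, so the determinant is at most $(\varepsilon^2+j)^n$. Hence
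$$k^{j/2}\le(1+j/\varepsilon^2)^n.$$
At $j=\lfloor k/4\rfloor+1$, the left side exceeds $k^{k/8}$, while the right side is at most $(k/\varepsilon^2)^n=k^{k/8}$. This many updates therefore cannot occur.

It follows that at most $(\beta T+1)k/4=\alpha T/4+k/4$ rounds are discarded. On all other rounds, Algorithm 1 receives the true outcome. By Theorem 1, the total number of violations is at most $\alpha T+\sqrt T+2+k/4$, so Algorithm 2 is $\alpha$-robust.

Now let $z^*$ attain $r^*:=r^*_\beta$, and call a round *bad* if $\langle y_t,z^*\rangle>r^*$. There are at most $\lfloor\beta T\rfloor$ bad rounds, and each updates at most one matrix. So some matrix $A_b$ is never updated on a bad round. Since losses are nonnegative and $\|z^*\|_2\le1$, this matrix satisfies, at all times,
$$z^{*\top}A_bz^*\le\varepsilon^2+\frac k4(r^*)^2.$$
On every round that is not discarded, Cauchy–Schwarz gives
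$$\langle y_t,z^*\rangle\le\big(y_t^\top A_b^{-1}y_t\big)^{1/2}\big(z^{*\top}A_bz^*\big)^{1/2}\le L:=k^{1/4}\varepsilon+\tfrac12k^{3/4}r^*.$$

Let $\tilde Q$ be the empirical law of the losses of $z^*$ on the sequence passed to Algorithm 1. These losses never exceed $L$, and they exceed $r^*$ in at most $\beta T$ rounds. Thus
$$\mathrm{CVaR}_{\alpha/2}(\tilde Q)\le r^*+\frac{2L}k=(1+k^{-1/4})\,r^*+2k^{-1/4}k^{-k/(16n)}.$$
Theorem 1 bounds $\bar r_T$ by $(1-\alpha/4)\,\mathrm{CVaR}_{\alpha/2}(\tilde Q)+o(1)$. Since $k^{-1/4}\le\alpha/4$, we have $(1-\alpha/4)(1+k^{-1/4})\le1$ and $2k^{-1/4}\le1$. Therefore
$$\bar r_T\le r^*+k^{-k/(16n)}+o(1),$$
uniformly over sequences.

**Lower bound.** First suppose $n\le k$. Set
$$J=\lfloor k/n\rfloor+1,\qquad\lambda=\frac{1-\alpha}{2J},\qquad K=\frac{2n}\lambda,\qquad\theta_j=\frac{K^{j-J}}n\quad(1\le j\le J).$$
Then $k/n<J\le2k/n$ and $1<K\le8k/(1-\alpha)\le k^2$.

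The adversary plays phases $j=1,\dots,J$. In phase $j$ it acts as follows.

- If $r_t<\theta_j$, it gives loss $n\theta_j\le1$ to an asset of largest weight and loss $0$ to the others. This *attack* causes a violation, since that weight is at least $1/n$.
- If $r_t\ge\theta_j$, it plays $y_t=0$. Call such a round *quiet*.

A phase ends after $n\lfloor\beta T\rfloor$ attacks. If any phase accumulates $\lceil\lambda T\rceil$ quiet rounds, the adversary *halts* and plays $0$ for the rest of the horizon.

Take $T$ large. A robust algorithm cannot allow all $J$ phases to end, because $Jn\beta>\alpha$. If the adversary never halted, there would be fewer than $J\lambda T=(1-\alpha)T/2$ quiet rounds. There would then be more than $(1+\alpha)T/2$ attacks, which also contradicts robustness. So it halts in some phase $j$, and $\bar r_T\ge\lambda\theta_j$.

Some asset is attacked at most $\beta T$ times during phase $j$. On every other round, its loss is at most $n\theta_j/K=\lambda\theta_j/2$. Hence $r^*_\beta\le\lambda\theta_j/2$, and
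$$\bar r_T-r^*_\beta\ge\frac{\lambda\theta_1}2=K^{-J}\ge k^{-4k/n}.$$

If $n>k$, apply the construction with $\lfloor k\rfloor$ assets. Then $J=2$, and monotonicity in $n$ gives $R_n\ge K^{-2}\ge k^{-4}$. ∎
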